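# Self-Targeting Samplers for Student Mixtures: The Sharp Exponent in the Number of Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-targeting algorithms move faster where the target density π is small, and simulations have long suggested that this helps them pass between heavy-tailed modes. We determine how much can be gained. Suppose that π is within a factor 2 of a mixture of $K$ translates of the spherical $t$ density on $\mathbb R^d$, with known scale and known degrees of freedom $\nu\ge1$. The weights are arbitrary, and the unknown centers lie in a known ball of radius $D$. We give an explicit self-targeting process which samples π to total variation error ε with an expected number of density evaluations of order
$$K^{\nu/(d+\nu)}\,d^2\log^3((d+\nu)D)\,\log(1/\varepsilon).$$
For fixed ν, exponentially many modes therefore cost only a constant factor. For sufficiently large $D$, every algorithm for this class needs $K^{\nu/(d+\nu)}$ evaluations, up to a factor polynomial in $d$, ν and $\log K$, even if it may use derivatives of all orders. With normal components, order $K$ evaluations are needed. We also treat unequal scales and arbitrary bounded mixing distributions.

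**Keywords:** Markov chain Monte Carlo, Metropolis algorithms, self-targeting, multimodality, heavy tails, time change, regeneration, query complexity

**AMS Subject Classification:** 60J22, 60J25, 65C05, 68Q25

## 1. Introduction

A Metropolis-Hastings algorithm needs nothing from its target density π except its values, up to a constant factor. Two features of π are usually expected to make the required number of values large: heavy tails and multiple modes.

In this paper we show that, for mixtures of $t$ densities in high dimension, the first difficulty largely removes the second. We find the exact exponent with which the number of modes enters the cost of sampling, and we show that a self-targeting process attains it.

Self-targeting starts from the diffusions
$$dY_t=\left[\tfrac12\sigma^2\nabla\log\pi+\sigma\nabla\sigma\right](Y_t)\,dt+\sigma(Y_t)\,dB_t, \tag{1}$$
which are reversible for π when they do not explode. Stramer and Tweedie (1999) built candidates from (1), taking $\sigma^2$ to be a negative power of π when the tails are polynomial. Their convergence theorems are one-dimensional and rest on the return from the tails. Their opening example shows, by simulation, that the same choice also moves well between two modes.

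The process (1) is a time change of the Langevin diffusion for $\sigma^2\pi$. This view is developed in Roberts and Stramer (2002) and Bertazzi and Vasdekis (2025). For recent convergence theory with heavy tails, see Mijatović and Xie (2026), Milinanni *et al.* (2026) and Qin (2026).

For general smooth multimodal targets the worst-case cost is exponential in the dimension (He and Zhang (2025)). The main positive results concern simulated tempering for $K$ translates of one smooth strongly log-concave density. Ge *et al.* (2018) obtain a bound polynomial in $1/w_{\min}$, where $w_{\min}\le1/K$ is the smallest weight. Zhou (2025) obtains a mixing time proportional to $w_{\min}^{-2}$, with logarithmic dependence on the accuracy. These bounds are useful only for moderate $K$. Equal widths are also essential there. Tempering can be exponentially slow for two normal components with different variances (Woodard *et al.* (2009)), and so is every algorithm that tolerates bounded perturbations (Ge *et al.* (2018)).

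Both restrictions are much weaker when the components have polynomial tails. Fix $d\ge1$ and $\nu\ge1$, and put $p=d+\nu$. Write
$$F(x)=\kappa\,(1+|x|^2/\nu)^{-p/2}$$
for the $t$ density on $\mathbb R^d$, and
$$F_b(x)=b^{-d}F(x/b)=\kappa\,\nu^{p/2}\,b^\nu(\nu b^2+|x|^2)^{-p/2} \tag{2}$$
for its version with scale $b$. Our targets are described by two conditions.

**Condition A1:** Some constant multiple of π lies between $m$ and $\Delta m$, where $1\le\Delta\le2$,
$$m(x)=\int F_b(x-\mu)\,G(d\mu,db),$$
and $G$ is a probability measure on $\{|\mu|\le D,\ 1\le b\le D\}$.

**Condition A2:** There are points $z_1,\dots,z_K$ and a number $a\ge1$ such that $G$-almost every $(\mu,b)$ satisfies $b+|\mu-z_k|/\sqrt d\le a$ for some $k$.

When $a=1$, Condition A2 says that $m$ is a mixture of at most $K$ translates of $F$. Larger values of $a$ allow unequal scales, and allow each mode to be an arbitrary cluster of components.

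The sampler uses only $d$, ν and $D$. Put $S=10pD$, fix a point $x_0$ with $|x_0|=S$, and set
$$f(x)=\frac{F(x_0)}{2}\,\frac{\pi(x)}{\pi(x_0)},\qquad u=F_S. \tag{3}$$
The normalizing constant of π is not needed here. For $y>0$ and $s\ge1$ define
$$\Psi_s(y)=s^{-d}\left[(1-s^{-2})\,\kappa^{-2/p}+s^{-2}\,y^{-2/p}\right]^{-p/2},\qquad \Psi(y)=y+\int_1^S\Psi_s(y)\,\frac{ds}{s}, \tag{4}$$
and let $\rho=\Psi(f)$. A candidate from $x$ is drawn from $N(x,4^jd^{-1}I)$, where $j$ is uniform on the integers with $|j|\le2\log_2S$. We write $q(x,y)$ for its symmetric density.

The *self-targeting process* Φ starts from $\Phi_0\sim u$ and runs in continuous time. At the state $x$ there are two kinds of event:

(i) at rate $\rho(x)/f(x)$, a candidate $y$ is drawn and accepted with probability $\min\{1,\rho(y)/\rho(x)\}$;

(ii) at rate $u(x)/f(x)$, the process restarts from a fresh draw from $u$.

Each event costs one evaluation of π. Events of type (i) form a Metropolis counterpart of (1), with $\sigma^2=\rho/f$. The accept-reject step is taken against $\sigma^2\pi$, and the holding times restore π as the invariant law.

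Our main results are as follows.

- Under Condition A1, Φ converges at a rate that does not depend on $G$ (Theorem 4.3).
- Under Conditions A1 and A2, a sample costs at most $CK^{\nu/p}a^\nu d^2\log^3(pD)\log(1/\varepsilon)$ evaluations on average (Theorem 5.2).
- For $\Delta>1$ and large $D$, no algorithm can improve the exponent $\nu/p$ (Theorem 6.1).

Several ingredients are borrowed. Sampling a flattened function of π is the multicanonical method of Berg and Neuhaus (1992), which Madras and Piccioni (1999) relate to tempering. Power means as in (4) are used for annealing by Masrani *et al.* (2021). Restarts at a rate proportional to $u/\pi$ appear in Wang *et al.* (2021). Splitting a Dirichlet form over mixture components goes back to Madras and Randall (2002) and Ge *et al.* (2018), and Qin (2026) uses a decomposition of the $t$ density into normal components. The far field of the kernel (2) is also exploited in the generative models of Xu *et al.* (2023). To our knowledge, the sublinear dependence on $K$ and the matching lower bound are new.

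Throughout, $C$ and $c$ denote positive universal constants which may change from line to line. Total variation distance is the supremum over sets, and is written $\|\cdot\|_{TV}$.

## 2. The Effect of Heavy Tails: An Example

The bimodal target of Stramer and Tweedie (1999) is $\pi(x)\propto(5+(|x|-10)^2)^{-3}$. This is proportional to the larger of two $t$ densities with $\nu=5$, centered at $\pm10$. It satisfies our conditions with $d=1$, $K=2$, $a=1$ and $\Delta=2$.

Now keep $\nu=5$, but work in $\mathbb R^d$ with $K=2^d$ components. Give them arbitrary weights, and put their centers anywhere in the ball of radius $4^d$. Since $K^{\nu/p}\le32$, Theorem 5.2 gives a sample after $O(d^5\log(1/\varepsilon))$ evaluations on average. If the components are replaced by normal densities, and the same factor 2 is allowed, Proposition 6.2 shows that every algorithm needs order $2^d$ evaluations.

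The exponent has a simple explanation. The function $F^{d/p}$ decays like $|x|^{-d}$, so it gives about equal mass to each distance scale around its mode. A chain with this target can travel between the mode and its far field without meeting a bottleneck. At intermediate values, $\Psi(y)$ is roughly proportional to $y^{d/p}$, so it flattens all the modes in this way at once.

The price is that a component of weight $w$ receives effort $w^{d/p}$. The total effort is then at most $\sum_kw_k^{d/p}\le K^{\nu/p}$. In high dimension the power $d/p$ is close to 1, and the price is small.

## 3. Linking the Convergence of the Process and the Cost of Simulating It

A rate of convergence in continuous time means little unless the number of events is also controlled. We show that a single inequality gives both. For a nonnegative integrable function ρ, write
$$\mathcal E_\rho(g)=\frac12\iint(g(x)-g(y))^2\min\{\rho(x),\rho(y)\}\,q(x,y)\,dx\,dy .$$
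This is increasing and positively homogeneous in ρ. Since the minimum is superadditive, for any positive measure λ we have
$$\int\mathcal E_{\rho_\alpha}(g)\,\lambda(d\alpha)\le\mathcal E_{\int\rho_\alpha\lambda(d\alpha)}(g). \tag{5}$$

THEOREM 3.1. *Let $f=Z\pi$, let $\rho>0$, and let $u$ be a probability density, with $(\rho+u)/f$ bounded. Suppose that for all bounded $g$*
$$\int(g-u(g))^2f\,dx\le A\,[\mathcal E_\rho(g)+\mathrm{Var}_u(g)],\qquad u(g)=\int gu\,dx. \tag{6}$$
*Then the process with events* (i) *and* (ii)*, started from $u$, has the following properties.*

(a) *For $t\ge A/2$, $\ \|\mathcal L(\Phi_t)-\pi\|_{TV}\le e^{-t/A}$.*

(b) *The expected number of events in $[0,t]$ is at most $\left(1+\frac{t+A}{Z}\right)\left(1+\int\rho\,dx\right)$.*

**Proof:** Let $M$ be the Metropolis kernel for ρ. The generator
$$Lg=\frac\rho f\,(Mg-g)+\frac uf\,(u(g)-g)$$
is bounded and self-adjoint on $L^2(\pi)$, and $\langle g,-Lg\rangle=Z^{-1}[\mathcal E_\rho(g)+\mathrm{Var}_u(g)]$. Put $P_t=e^{tL}$ and $v=u/\pi-1$. Then (6) reads
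$$\mathrm{Var}_\pi(g)+\langle v,g\rangle^2\le A\,\langle g,-Lg\rangle,$$
and it extends to all $g\in L^2(\pi)$ by continuity.

The first term on the left shows that the spectral gap is at least $1/A$. For $g=\int_0^\infty P_sv\,ds$ we have $-Lg=v$, so the second term gives
$$\int_0^\infty\langle v,P_sv\rangle\,ds\le A. \tag{7}$$
The integrand equals $\|P_{s/2}v\|_2^2$ and is nonincreasing, so $\|P_{A/2}v\|_2\le1$. The law of $\Phi_t$ has density $1+P_tv$ with respect to π. Its distance from π is therefore at most $\frac12e^{-(t-A/2)/A}\le e^{-t/A}$, which proves (a).

For (b), divide the path into tours at the restarts. By (7), the expected number of restarts in $(0,t]$ is
$$\frac1Z\int_0^t\langle1+v,\,1+P_sv\rangle\,ds\le\frac{t+A}Z .$$

Let τ be the time of the first restart, and let $P^0_s$ be the semigroup killed at τ. It is self-adjoint on $L^2(f\,dx)$, and $\int_0^\infty P_s^0(u/f)(x)\,ds=\mathsf P_x(\tau<\infty)\le1$. Hence for bounded $\phi\ge0$,
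$$\mathsf E\int_0^\tau\phi(\Phi_s)\,ds=\int_0^\infty\!\!\int\frac uf\,(P^0_s\phi)\,f\,dx\,ds\le\int\phi f\,dx .$$
Taking $\phi=(\rho+u)/f$ shows that a tour contains at most $1+\int\rho$ events on average. Whether a tour begins by time $t$ is independent of that tour. Summing over the tours begun by time $t$ gives (b). ■

## 4. A Rate of Convergence for All Mixtures

The rule (4) is chosen so that dilating a $t$ density is a concave function of its value. Jensen's inequality will then let us dilate every component of a mixture without knowing where any of them is.

LEMMA 4.1. *Each $\Psi_s$ is increasing and concave, with $\Psi_s(y)\le s^\nu y$. For $0<w\le1$ and $b\ge1$,*
$$\int\Psi_s(wF_b)\,dx\le w^{d/p}\,b^{d\nu/p}. \tag{8}$$
*For $1\le b\le S$,*
$$\Psi(F_b)\ge F_b+\int_b^SF_r\,\frac{dr}r. \tag{9}$$

**Proof:** Apart from the factor $s^{-d}$, $\Psi_s(y)$ is a weighted power mean of κ and $y$ with exponent $-2/p$. It is therefore increasing and concave. Dropping the first term in the bracket in (4) gives $\Psi_s(y)\le s^\nu y$.

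Put $k=(b^d/w)^{1/p}\ge1$, so that $(wF_b/\kappa)^{-2/p}=k^2(1+|x|^2/(\nu b^2))$. Substitution in (4) gives
$$\Psi_s(wF_b)=w\,(k/\alpha)^\nu F_r,\qquad \alpha^2=1+\frac{k^2-1}{s^2},\qquad r^2=b^2\Big(1+\frac{s^2-1}{k^2}\Big).$$
Since $\alpha\ge1$, the integral is at most $wk^\nu$, which is (8).

Now let $w=1$. Since $\alpha\le k$, we have $\Psi_s(F_b)\ge F_r$. As a function of $s$, the scale $r$ increases from $r(1)=b$, and $r(s)\ge s$ because $k\le b$. Also
$$\frac{d\log r}{d\log s}=\frac{s^2}{s^2+k^2-1}\le1 .$$
Changing variables gives (9). ■

In particular $\Psi_s$ and Ψ are concave and vanish at zero. They are thus subadditive, and their ratios to $y$ are nonincreasing.

We next check that the single distant evaluation in (3) normalizes π well enough.

LEMMA 4.2. *Assume Condition A1, and suppose that $b\le b^*$ $G$-almost surely. Then*
$$\omega m\le f\le2\omega m \tag{10}$$
*for some ω with $(b^*)^{-\nu}/8\le\omega\le1$. Moreover $u/2\le F_S(\cdot-\mu)\le2u$ for $|\mu|\le D$, and* (10) *implies that $(\rho+u)/f$ is bounded.*

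**Proof:** Let $|\mu|\le D$ and $1\le b\le D$. Since $S=10pD$,
$$1-\frac{0.2}p\le\frac{\nu b^2+|x_0-\mu|^2}{\nu+S^2}\le1+\frac{0.22}p .$$
By (2), $F_b(x_0-\mu)$ is then within a factor 2 of $b^\nu F(x_0)$. Hence
$$\tfrac12F(x_0)\le m(x_0)\le2(b^*)^\nu F(x_0).$$
Choose λ with $\lambda m\le\pi\le2\lambda m$. Then (10) holds with $\omega=\lambda F(x_0)/(2\pi(x_0))$. This number lies between $F(x_0)/(4m(x_0))$ and $F(x_0)/(2m(x_0))$, which gives the stated range.

The second claim follows from $|\nabla\log F_S|\le p/(2S)$. Finally, (2) gives $F_S\le S^\nu F_b$, so $u\le2S^\nu m$, while Lemma 4.1 gives $\rho\le(1+S^\nu)f$. ■

Let $\gamma_h$ be the $N(0,h^2I)$ density. We use the following case of Theorem 1 of Andrieu *et al.* (2024). The random walk Metropolis chain for $\gamma_h$ with increments $N(0,\varsigma^2h^2d^{-1}I)$ has spectral gap at least $c/d$, uniformly in $\frac12\le\varsigma\le1$.

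If $1/S\le h\le S^2$, our candidate selects $j=\lfloor\log_2h\rfloor$ with probability at least $c/\log S$. Therefore
$$\mathrm{Var}_{\gamma_h}(g)\le Cd\log S\;\mathcal E_{\gamma_h}(g),\qquad 1/S\le h\le S^2. \tag{11}$$

THEOREM 4.3. *Assume Condition A1, and let $f$ be any multiple of π satisfying* (10) *with $0<\omega\le1$. Then* (6) *holds with $\rho=\Psi(f)$, $u=F_S$ and*
$$A=C_1d^2\log^2S,$$
*where $C_1\ge1$ is universal. Consequently $\|\mathcal L(\Phi_t)-\pi\|_{TV}\le e^{-t/A}$ for $t\ge A/2$.*

**Proof:** Let $g$ be bounded. We first show that for $1\le b\le D$,
$$\int g^2F_b\le Cd^2\log^2S\;\mathcal E_{\Psi(F_b)}(g)+6\int g^2F_S. \tag{12}$$

Let $\Theta\sim\chi^2_\nu/\nu$, so that $F_r=\mathsf E\,\gamma_{r/\sqrt\Theta}$ for every $r$. We begin by removing the extreme values of Θ. In this representation of $F_b$, the conditional law of Θ given $x$ is gamma, with mean $p/(\nu+|x|^2/b^2)\le p$. Markov's inequality gives
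$$F_b\le2\,\mathsf E[\gamma_{b/\sqrt\Theta}\,;\ \Theta\le2p].$$
The ratio of the density of $\Theta/b^2$ to that of $\Theta/S^2$, at the point θ, is $(b/S)^\nu e^{\nu(S^2-b^2)\theta/2}$. For $\theta\le S^{-2}$ this is at most $(b\sqrt e/S)^\nu\le1$. Thus the values $\Theta\le b^2/S^2$ contribute at most $F_S$ to the expectation, and
$$F_b\le2F_S+2\,\mathsf E[\gamma_{b/\sqrt\Theta}\,;\ b^2/S^2\le\Theta\le2p]. \tag{13}$$

Fix Θ in this range, and abbreviate $\gamma^r=\gamma_{r/\sqrt\Theta}$. For $b\le r\le S$ the scale $r/\sqrt\Theta$ lies in $[1/S,S^2]$, so (11) applies to $\gamma^r$. By differentiation under the integral and the Cauchy-Schwarz inequality,
$$\Big|r\frac{\partial}{\partial r}\gamma^r(g)\Big|=\Big|\int g(x)\Big(\frac{\Theta|x|^2}{r^2}-d\Big)\gamma^r(x)\,dx\Big|\le\sqrt{2d\,\mathrm{Var}_{\gamma^r}(g)} .$$
It follows that
$$\begin{aligned}\int g^2\gamma^b&\le\mathrm{Var}_{\gamma^b}(g)+2\big(\gamma^b(g)-\gamma^S(g)\big)^2+2\gamma^S(g)^2\\&\le\mathrm{Var}_{\gamma^b}(g)+4d\log S\int_b^S\mathrm{Var}_{\gamma^r}(g)\frac{dr}r+2\int g^2\gamma^S\\&\le Cd^2\log^2S\Big[\mathcal E_{\gamma^b}(g)+\int_b^S\mathcal E_{\gamma^r}(g)\frac{dr}r\Big]+2\int g^2\gamma^S .\end{aligned}$$
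Insert this in (13), and enlarge the expectation on the right to all values of Θ. By (5) and (9), the expectation of the bracket is at most $\mathcal E_{\Psi(F_b)}(g)$. This proves (12).

Since $q$ is translation invariant, we may translate (12) by μ and integrate against $G$. Jensen's inequality gives
$$\int\Psi(F_b(\cdot-\mu))\,G(d\mu,db)\le\Psi(m).$$
Using (5) and $F_S(\cdot-\mu)\le2u$, we obtain
$$\int g^2m\le Cd^2\log^2S\;\mathcal E_{\Psi(m)}(g)+12\int g^2u .$$
Multiply by $2\omega$, and use $f\le2\omega m$ together with $\omega\Psi(m)\le\Psi(\omega m)\le\rho$. Replacing $g$ by $g-u(g)$ gives (6). The last assertion is Theorem 3.1(a). ■

## 5. The Number of Evaluations

The number of modes has played no part so far. By Theorem 3.1(b), it can affect the cost only through $\int\rho$.

LEMMA 5.1. *Assume Conditions A1 and A2, and* (10) *with $\omega\le1$. Then*
$$\int\rho\,dx\le C\,\omega^{d/p}\,(Ka^d)^{\nu/p}\log S .$$

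**Proof:** Assign each $(\mu,b)$ to the first index $k$ allowed by Condition A2. This writes $m=\sum_kw_km_k$, where the $m_k$ are probability densities and the positive weights $w_k$ sum to 1. By subadditivity,
$$\Psi_s(f)\le2\sum_k\Psi_s(\omega w_km_k).$$

Fix $k$ and $s$, put $w=\omega w_k$, and translate so that $z_k=0$. Let $I=\int\Psi_s(wF_a)\,dx$, and define
$$\psi(|x|)=\frac{\Psi_s(wF_a(x))}{F_a(x)} .$$
The function ψ is nondecreasing. If $X\sim F$, then $\mathsf E\,\psi(a|X|)=I$.

For all $y,y_0>0$ we have $\Psi_s(y)\le\Psi_s(y_0)(1+y/y_0)$. Taking $y=wm_k(x)$ and $y_0=wF_a(x)$ gives
$$\int\Psi_s(wm_k)\,dx\le I+\int\psi(|x|)\,m_k(x)\,dx .$$
A draw from $m_k$ has the form $\mu+bX$, and Condition A2 gives
$$|\mu+bX|\le(a-b)\sqrt d+b|X|\le a\max\{\sqrt d,|X|\}.$$
The last integral is therefore at most $I+\psi(a\sqrt d)$.

Now $\psi(a\sqrt d)\le I/\mathsf P(|X|\ge\sqrt d)$. Also
$$\mathsf P(|X|\ge\sqrt d)\ge\mathsf P(\chi_d^2\ge d)\,\mathsf P(\chi^2_\nu\le\nu)\ge c,$$
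because each factor is positive, is continuous in its parameter, and tends to $\frac12$ as the parameter grows. Hence, by (8),
$$\int\Psi_s(wm_k)\,dx\le CI\le C(\omega w_k)^{d/p}a^{d\nu/p}.$$

Hölder's inequality gives $\sum_kw_k^{d/p}\le K^{\nu/p}$. Summing over $k$ and integrating over $s$ completes the proof, the term $y$ in $\Psi(y)$ being the case $s=1$. ■

THEOREM 5.2. *Assume Conditions A1 and A2. Let $0<\varepsilon\le\frac12$ and $T=C_1d^2\log^2S\,\log(1/\varepsilon)$. Then $\|\mathcal L(\Phi_T)-\pi\|_{TV}\le\varepsilon$. The expected number of evaluations of the unnormalized density needed to simulate $\Phi_T$ is at most*
$$C\,K^{\nu/(d+\nu)}\,a^\nu\,d^2\log^3(pD)\,\log(1/\varepsilon). \tag{14}$$
*The factor $a^\nu$ may be replaced by $a^{d\nu/p}$ if all components have $b=1$. The same is true if the normalized density is available and we take $f=\pi$.*

**Proof:** The error bound is Theorem 4.3. Apart from the events, we evaluate π only at $x_0$ and $\Phi_0$. By (10), $\omega\le Z\le2$. Theorem 3.1(b) and Lemma 5.1 therefore bound the expected cost by
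$$CT\Big[\frac1\omega+\Big(\frac{Ka^d}\omega\Big)^{\nu/p}\log S\Big].$$
Condition A2 gives $b\le a$, so $1/\omega\le8a^\nu$ by Lemma 4.2. This yields (14).

If all components have $b=1$, then $1/\omega\le8$. If $f=\pi$, integrating the inequalities in Condition A1 shows that (10) holds with $\frac12\le\omega\le1$. In both cases the bracket is at most $C(Ka^d)^{\nu/p}\log S$. ■

The sampler is never told $K$ or $a$. It always runs for the same length of process time, and it generates more events when the target requires them.

## 6. Optimality of the Exponent

We now allow any randomized algorithm which chooses its query points adaptively. Each query returns the normalized density and all its derivatives at the chosen point.

We use the covering theorem of Rogers (1963). For $0<\delta\le1$, a ball of radius $r$ in $\mathbb R^d$ can be covered by at most $C_0d^{5/2}\delta^{-d}$ balls of radius $\delta r$, where $C_0\ge1$ is universal. Rogers treats $d\ge9$, and for smaller $d$ the elementary bound $(3/\delta)^d$ suffices.

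THEOREM 6.1. *There is a universal constant $C_2$ with the following property. Let $1<\Delta\le2$, $a\ge1$, $K\ge2a^\nu$ and*
$$D\ge C_2\,p^{5/2}aK^{1/d}/(\Delta-1).$$
*Suppose that, for every smooth π satisfying Conditions A1 and A2, an algorithm has total variation error at most $\frac14$ and makes at most $n$ queries on average. Then*
$$n+1\ge\frac{c\,(\Delta-1)}{d^{5/2}\,p\,\log(pK/(\Delta-1))}\;(Ka^d)^{\nu/(d+\nu)} .$$

**Proof:** We hide a component carrying at least half the mass at one of $N$ sites. Its tail would reveal it from a distance, so we mask the tail at every intermediate scale by components of small weight.

Put
$$\eta=\frac{\Delta-1}3,\qquad\Lambda=(Ka^d)^{\nu/p}\le K,\qquad\delta=\Big(\frac{2a^\nu}K\Big)^{1/p}\le1,$$
$$r_0=\frac{20pa}\delta,\qquad D_0=5r_0\sqrt d\,\Lambda^{1/d},\qquad R=\frac{4pD_0}\eta .$$
Let $r_l=(1+1/p)^lr_0$, and let $J$ be the least integer with $r_J\ge2R$. Then $r_J\le3R$ and $J\le Cp\log(pK/\eta)$. Define $N$ by
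$$N+1=\Big\lfloor\frac{\eta K\delta^d}{9C_0d^{5/2}J}\Big\rfloor .$$
Since $K\delta^d=2^{d/p}\Lambda$, it is enough to prove that $N\le C(n+1)$, and we may assume $N\ge1$. As $N+1\le\Lambda$, we can choose distinct sites $\xi_0=0,\xi_1,\dots,\xi_N$ in the lattice $5r_0\mathbb Z^d$, all of norm at most $D_0$. Write $F^j=F(\cdot-\xi_j)$.

*The mask.* For each $0\le j\le N$ and $1\le l\le J$, cover the ball of radius $r_l$ about $\xi_j$ by balls of radius $\delta r_l$, as in Rogers' theorem. Discard any that do not meet it. This produces a list of at most $\eta K/9$ centers $z$. Set
$$H=\frac9{\eta K}\sum_zF_a(\cdot-z),\qquad\text{so that}\quad\int H\le1 .$$

Suppose that $r_{l-1}\le|x-\xi_j|\le r_l$. Some center $z$ has $|x-z|\le\delta r_l$, and (2) gives
$$\frac{F^j(x)}{F_a(x-z)}\le a^{-\nu}\delta^p\Big(1+\frac1p\Big)^p\Big(1+\frac{\nu a^2}{\delta^2r_l^2}\Big)^{p/2}\le\frac{2e^{3/2}}K\le\frac9K .$$
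Consequently
$$F^j(x)\le\eta H(x)\qquad\text{if }|x|\le R\text{ and }|x-\xi_j|\ge r_0. \tag{15}$$
For $|x|\ge R$, the bound $|\nabla\log F(y)|\le p/|y|$ gives $|\log F^0(x)-\log F^j(x)|\le2pD_0/R=\eta/2$. Hence
$$|F^0(x)-F^j(x)|\le\eta F^j(x)\qquad\text{if }|x|\ge R. \tag{16}$$

*The targets.* Let χ be smooth, with values in $[0,1]$, equal to 1 on $\{|x|\le r_0\}$ and to 0 on $\{|x|\ge2r_0\}$. Put $\chi_j=\chi(\cdot-\xi_j)$, and for $1\le i\le N$ let
$$f_*=H+(1-\chi_0)F^0,\qquad f_i=f_*+\chi_iF^i,\qquad\pi_i=\frac{f_i}{1+\int H}.$$
Each $\pi_i$ is a smooth probability density. By (15) and (16),
$$|f_i-(H+F^i)|=|(1-\chi_0)F^0-(1-\chi_i)F^i|\le\eta\,(H+F^i).$$
Moreover $(1+\eta)/(1-\eta)\le\Delta$. The mixture $H+F^i$ has at most $K$ components, with scales 1 or $a$. Its centers have norm at most $7R$, and $7R\le D$ for a suitable $C_2$, because $(a/\delta)\Lambda^{1/d}\le aK^{1/d}$. Thus every $\pi_i$ satisfies Conditions A1 and A2.

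Let $B_i$ be the closed ball of radius $2r_0$ about $\xi_i$. These balls are disjoint, and $f_i=f_*$ outside $B_i$. Chernoff's bound and $\nu\ge1$ give $\mathsf P(\Theta\le\theta)\le\sqrt{e\theta}$ for all $\theta>0$. Writing $X\sim F$ as a standard normal vector divided by $\sqrt\Theta$, we find that $\mathsf P(|X|>r_0)\le\sqrt{ed}/r_0\le0.1$. Therefore $\pi_i(B_i)\ge0.45$.

*The algorithm.* Stop the algorithm, with an arbitrary output, if it attempts more than $12n$ queries. By Markov's inequality its error on each $\pi_i$ is now at most $\frac14+\frac1{12}=\frac13$.

Run the stopped algorithm with answers taken from $f_*/(1+\int H)$. Its queries and its output make up at most $12n+1$ points. So for some $i$, the probability that one of them lies in $B_i$ is at most $(12n+1)/N$. If none does, the run on $\pi_i$ with the same internal randomness is identical, and its output lies outside $B_i$. Hence
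$$0.45-\frac{12n+1}N\le\frac13,$$
which gives $N\le9(12n+1)$. ■

With light tails no mask is needed, and the whole saving disappears.

PROPOSITION 6.2. *Let $K\ge2$. Consider the smooth targets which, up to a constant factor, lie between $m$ and $2m$ for some mixture $m$ of $K$ densities $N(\mu,I)$ with $|\mu|\le K\sqrt{2\log K}$. If an algorithm has error at most $\frac14$ and makes at most $n$ queries on average for each such target, then $n+1\ge cK$.*

**Proof:** We may assume $K\ge7$. Put $\ell=\sqrt{2\log K}$, let $\phi_j$ be the $N(j\ell e_1,I)$ density, and let $H=K^{-1}\sum_{j=0}^{K-1}\phi_j$. If $1\le i\le K-2$ and $|x_1-i\ell|\ge\ell$, then one of $\phi_{i\pm1}(x)$ is at least $e^{\ell^2/2}\phi_i(x)=K\phi_i(x)$. Thus $\phi_i(x)\le H(x)$ at such points.

For $i=5,10,\dots$ up to $K-2$, put $f_i=H+\chi(x_1-i\ell)\phi_i$. Here χ is a smooth cutoff equal to 1 on $[-\ell,\ell]$ and to 0 outside $(-2\ell,2\ell)$. Then $f_i\le H+\phi_i\le2f_i$, and all the $f_i$ have the same integral.

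The slabs $B_i=\{|x_1-i\ell|\le2\ell\}$ are disjoint, and $f_i=H$ outside $B_i$. After normalization, $f_i$ gives $B_i$ probability at least 0.45. The last part of the proof of Theorem 6.1 now applies. ■

## 7. Examples and Limitations

Table 1 collects the results. In each row the target may differ from the mixture by a factor 2.

*Table 1.* Worst-case number of evaluations for error $\frac14$, omitting factors polynomial in $d$, ν, $\log K$ and $\log D$. The lower bounds in terms of $K$ require $D$ to be as large as in Section 6.

| Mixture | Upper bound | Lower bound |
|---|---|---|
| $K$ translates of $F$ | $K^{\nu/p}$ | $K^{\nu/p}$ |
| $K\ge2a^\nu$ components with scales in $[1,a]$, π normalized | $(Ka^d)^{\nu/p}$ | $(Ka^d)^{\nu/p}$ |
| Any mixture of translates of $F$ with centers of norm at most $D$ | $(1+D/\sqrt d)^{d\nu/p}$ | $(cD/p^{5/2})^{d\nu/p}$ |
| $K$ translates of a normal density | not treated here | $K$ |

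In the third row, the upper bound is Theorem 5.2 with $K=1$ and $a=1+D/\sqrt d$. The lower bound is Theorem 6.1 with $a=1$ and the largest $K$ that $D$ permits.

*Example 1: How many modes can be handled.* Fix ν, and take $a=1$ and $\Delta=2$. Let $\log K$ and $\log D$ be bounded by a polynomial in $d$, with $D$ as in Theorem 6.1. Then the worst-case cost is polynomial in $d$ if and only if $\log K=O(d\log d)$. For normal components, polynomial cost requires $\log K=O(\log d)$.

*Example 2: Unequal widths.* Take up to $2^d$ components with scales between 1 and 2. The factor $K^{\nu/p}a^\nu$ in (14) is then at most $4^\nu$, in every dimension. By contrast, two normal components with a constant ratio of variances already give the exponential lower bound of Ge *et al.* (2018).

*Example 3: Smoothing an arbitrary distribution.* Let $Y$ be any random vector with $|Y|\le\sqrt d$. Let π be the density of $Y+\lambda X$, where $X\sim F$ is independent of $Y$ and $0<\lambda\le1$. After rescaling, Theorem 5.2 applies with $K=1$, $a=1+1/\lambda$ and $D=\sqrt d/\lambda$. The expected cost is at most
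$$C\,(1+1/\lambda)^\nu\,d^2\log^3(p/\lambda)\,\log(1/\varepsilon).$$
No isoperimetry, smoothness or connectedness is assumed for the law of $Y$. The bound counts evaluations of π, and it does not say that a single evaluation is cheap.

The scope of these results is limited in three ways. The components must be spherical, or become so after one known linear map, and ν, $D$ and a lower bound for the scales must be supplied. The lower bounds use $\Delta>1$, so they do not cover exact mixtures evaluated with unlimited precision. Finally, the upper and lower bounds agree in the exponent of $K$ but differ by polynomial factors in $d$ and ν, and we do not know the optimal power of $d$.
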